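# The quadratic dependence controls the mutual information of log-concave vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic dependence is compared with the mutual information when the number $K$ of variables is large. For an exponential kernel of bandwidth $K^2$, every log-concave vector with mutual information at least $\varepsilon K$ has quadratic dependence at least $K^{-C/\varepsilon^9}$. The kernel test of mutual independence therefore needs only a polynomial sample size. The underlying result concerns independence itself: if any $m\ge2$ coordinates of a log-concave vector are independent, its mutual information is at most $CKm^{-1/9}$, whatever the marginals.

**Keywords:** dependence measure, mutual information, curse of dimension, kernels, log-concavity.

## 1 Introduction

Mutual information is the reference measure of dependence in independent component analysis (ICA) [10], but it involves a joint density in dimension $K$. Measures based on characteristic functions [13, 16] avoid the estimation of this density. The quadratic dependence $Q$ [1, 2], later studied under the name dHSIC [23], is one of them. Achard [1] presents it as robust to the dimension, because its estimator costs $KN^2$ operations for $N$ observations and converges at the parametric rate for a fixed bandwidth.

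This property concerns the estimation of $Q$. It does not prevent $Q$ from being exponentially small in $K$ when the variables are strongly dependent. Minimax rates for kernel tests deteriorate with the dimension [3]. In high dimension such tests lose power [24] and may respond only to linear dependence [26], and other tests are designed to examine pairs only [25]. The basic question is whether a strong dependence can be invisible in all small groups of variables. Without assumptions it can, as error-correcting codes show [4].

We prove that it cannot when the joint density is log-concave. This class contains the uniform laws on convex bodies and all invertible linear mixtures of independent uniform, Laplace, exponential or logistic sources. We assume no smoothness, no lower bound on the curvature, and nothing more on the marginals. It follows that one explicit quadratic dependence is at least an inverse power of $K$ as soon as the mutual information is proportional to $K$.

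The closest earlier results are the following. Bobkov and Madiman [8] showed that the bound $CK$ on the mutual information of uncorrelated log-concave variables is a form of the hyperplane conjecture, since proved by Klartag and Lehec [18]. We show that the constant tends to zero as the order of independence grows. Arnese and Lacker [5] study the approximate independence of typical small marginals, whereas we pass from small marginals to the whole vector.

Our method starts from the log-convexity along the heat flow found by Klartag and Putterman [19]. Under *strong* log-concavity this gives dimension-free polynomial approximation, as announced by Bizeul and Klartag; see [9, 14]. That rate of approximation forces subgaussian tails [14, Theorem 1.2], so it is not available here. We introduce two devices instead. Each coordinate is observed with its own random bandwidth, which neutralises exponential tails. The remaining error is then bounded by a small multiple of the very quantity being estimated.

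Section 2 gives the definitions and Section 3 the results. Section 4 describes the method. Proofs are in the appendix.

## 2 Definitions of the dependence measures and estimation

The letters $C,c$ denote positive universal constants, and $C_m$ depends only on $m$. The letter $Z$ denotes an independent standard Gaussian variable or vector. A vector is *log-concave* if it has a log-concave density, and *standardised* if its coordinates have mean 0 and variance 1.

### 2.1 Mutual information and quadratic dependence

Let $Y=(Y_1,\dots,Y_K)$ have law $P$, and let $P^*$ be the product of its marginals.

**Definition 2.1.** The mutual information $I(Y)$ is the Kullback–Leibler divergence of $P$ from $P^*$. In terms of entropies, $I(Y)=\sum_kH(Y_k)-H(Y)$.

**Definition 2.2.** Let $\mathcal K_2(u)=(1+|u|)e^{-|u|}$, the convolution of $\mathcal K(u)=e^{-|u|}$ with itself. With the bandwidth $h=K^2$ and scale factors $\sigma_k>0$, set
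$$Q(Y)=\frac12\iint\prod_{k=1}^K\mathcal K_2\Big(\frac{y_k-y'_k}{h\sigma_k}\Big)\,d(P-P^*)(y)\,d(P-P^*)(y').$$

This is the measure of [1], normalised so that the kernel equals 1 at the origin. The kernel is twice differentiable. In terms of characteristic functions,
$$Q(Y)=\tfrac12E|D(\xi)|^2,\qquad D=\psi_Y-\prod_k\psi_{Y_k},\tag{1}$$
where the variables $h\sigma_k\xi_k$ are independent with density $\frac2\pi(1+x^2)^{-2}$.

### 2.2 Estimation

Replacing $P$ by the empirical law of $N$ independent observations gives the estimator $\widehat Q$ of [1].

**Lemma 2.1.** For every law, $E\big|\sqrt{2\widehat Q}-\sqrt{2Q}\big|\le(K+1)/\sqrt N$.

The proof is in Appendix A.

### 2.3 Results used

We use Prékopa's theorem that marginals of log-concave densities are log-concave. We also use that a density $e^{-W}$ with $\nabla^2W\succeq\Lambda\succeq s\,\mathrm{Id}$ has covariance at most $\Lambda^{-1}$, Poincaré constant at most $1/s$, and Gaussian concentration. Four further results are needed. In each, $X$ is log-concave in $\mathbb R^K$.

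**(R1)** If $X$ is centred with identity covariance, then $\operatorname{var}u(X)\le CE|\nabla u(X)|^2$ for locally Lipschitz $u$. This is the Kannan–Lovász–Simonovits conjecture, established in 2026; see [6]. It enters only in Lemmas 3.3 and 4.5.

**(R2)** For such an $X$, by (R1) and [11], the sum of $n$ independent copies divided by $\sqrt n$ is at squared Wasserstein distance $W_2^2\le CK/n$ from $Z$.

**(R3)** For a nonzero Lipschitz function $u$ and $T>0$ [19, Theorem 2.4 and (13)],
$$E\big(E[u(X)\mid X+\sqrt TZ]\big)^2\ge Eu(X)^2\,\exp\Big(-T\,\frac{E|\nabla u(X)|^2}{Eu(X)^2}\Big).$$

**(R4)** If $p$ and $q$ are smooth positive log-concave densities, then $\int p\log(p/q)\le W_2(p,q)\big(\int|\nabla\log(p/q)|^2p\big)^{1/2}$. This is the HWI inequality [22].

## 3 Properties in high dimension

From now on, each $\sigma_k$ is within a factor 2 of the standard deviation of $Y_k$.

### 3.1 Comparison with the mutual information

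**Theorem 3.1.** For every $\varepsilon\in(0,1)$ there is $K_0(\varepsilon)$ such that, for $K\ge K_0(\varepsilon)$ and every log-concave $Y$ in $\mathbb R^K$,
$$I(Y)\ge\varepsilon K\quad\Longrightarrow\quad Q(Y)\ge K^{-C/\varepsilon^9}.$$

**Theorem 3.2.** Let $Y$ be log-concave in $\mathbb R^K$ and let $m\ge2$. If every group of at most $m$ coordinates is independent, then
$$I(Y)\le CKm^{-1/9}.$$

By Marton's inequality [21], the vector in Theorem 3.2 can be coupled with a vector of law $P^*$ so that they differ, on average, in a fraction at most $Cm^{-1/18}$ of the coordinates.

Both theorems follow from three lemmas. In these, $Y$ is log-concave and standardised, $m$ is an integer larger than a universal constant $m_0$, and
$$t=m^{-1/3},\qquad X=Y+\sqrt tZ,\qquad M=100m.$$
We consider the following condition.

**(H$_m$)** For every set $S$ of at most $M$ indices, the law of $X_S$ is within $K^{-M}$ in total variation of the product of its marginals.

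**Lemma 3.1.** If $K\ge C_m$ and $Q(Y)\le K^{-20M}$, then (H$_m$) holds.

**Lemma 3.2.** If $K\ge C_m$ and (H$_m$) holds, then $I(X)\le7Km^{-1/9}$.

**Lemma 3.3.** If $\operatorname{cov}Y\succeq\frac12\mathrm{Id}$, then $I(Y)\le I(Y+\sqrt uZ)+CKu^{1/3}$ for $0<u\le1$.

Lemmas 3.1 and 3.3 are proved in Appendices B and C, and the theorems are deduced in Appendix D. Lemma 3.2 is the main step and is the subject of Section 4.

### 3.2 Hypothesis test

Reject independence when $\sqrt{2\widehat Q}\ge(K+1)/(\alpha\sqrt N)$. Lemma 2.1, Markov's inequality and Theorem 3.1 give the following.

**Corollary 3.1.** This test has level at most $\alpha$ under every product law. If $K\ge K_0(\varepsilon)$ and
$$N\ge(\alpha^{-1}+\beta^{-1})^2K^{C/\varepsilon^9},$$
its power is at least $1-\beta$ against every log-concave law with $I(Y)\ge\varepsilon K$.

Neither the kernel, the bandwidth nor the threshold depends on $\varepsilon$. The scale factors can be estimated on a separate sample of size $N$. For a log-concave law, Chebyshev's inequality shows that they are all correct within a factor 2 with probability at least $1-CK/N$.

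Log-concavity is preserved by invertible linear maps. In ICA with log-concave observations, Theorem 3.1 therefore applies to every candidate separating matrix.

### 3.3 Limits of the comparison

The dependence on $m$ and on $\varepsilon$ cannot be better than polynomial.

**Lemma 3.4.** If $m\ge2$ and $m+1$ divides $K$, there is a standardised log-concave $Y$ such that any $m$ coordinates are independent, $I(Y)\ge cKm^{-5}$, and $Q(Y)\le K^{-4m}$ for $\sigma_k=1$.

The proof is in Appendix E.

Log-concavity cannot simply be dropped. Draw $2^{K/2}$ points of $\{-1,1\}^K$ at random and let $Y$ be uniform on them. With high probability $I(Y)\ge cK$. Yet $o(2^{K/4})$ observations almost never repeat a point, so no test can distinguish them from observations of independent signs.

## 4 Observation with random bandwidths

Let $p=e^{-V}$ be the density of $X$, let $q_k=e^{-U_k}$ be its marginals, and set $q=\prod_kq_k$ and $g=\nabla\log(p/q)$. The Hessians of $V$ and $U_k$ lie between $0$ and $1/t$, so $g$ is $1/t$-Lipschitz. Moreover $\sqrt t\,\partial_kV(X)=E[Z_k\mid X]$ and $\sqrt t\,U_k'(X_k)=E[Z_k\mid X_k]$. Hence the $L^j$ norms satisfy
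$$\|X_k\|_j\le Cj,\qquad\|g_k(X)\|_j+\|U_k'(X_k)\|_j\le C\sqrt{j/t}.\tag{2}$$

Throughout, $0<s\le s_1=m^{-1/9}$. Thus $m\le s^{-9}$ and $t\ge s^3$. By the choice of $m_0$, the number $s$ is smaller than any required universal constant.

### 4.1 The observation and the signal

Let $\zeta_1,\dots,\zeta_K$ be independent inverse Gaussian subordinators. Their Lévy measure is $\Pi(du)=(2\pi u^3)^{-1/2}e^{-u/2}du$, with $\int u\,\Pi(du)=1$. The density of $\zeta_k(\omega)$ is proportional to $u^{-3/2}\exp(-u/2-\omega^2/(2u))$. Let $B_1,\dots,B_K$ be Brownian motions. All these processes and $X$ are independent.

**Definition 4.1.** The observation at level $s$ is $O_s=(\lambda,\theta)$, where
$$\lambda_k=s+\zeta_k(s^2),\qquad\theta_k=\lambda_kX_k+B_k(\lambda_k).$$

Thus $X_k$ is seen through a Gaussian kernel of bandwidth $\lambda_k^{-1/2}$. Most bandwidths are close to $s^{-1/2}$, and a few are much smaller. The conditional law of $X$ is
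$$\nu(dx)\propto\exp\Big(\langle\theta,x\rangle-\tfrac12\sum_k\lambda_kx_k^2\Big)p(x)\,dx.$$
Write $a$ for its mean and $A$ for its covariance, so that $A\preceq\operatorname{diag}(\lambda)^{-1}\preceq s^{-1}\mathrm{Id}$.

Define $\Phi:\mathbb R\to L^2(\mathbb R)$ by $\Phi(x)=\frac12(1+x^2)e^{-|\cdot-x|}$. This map is $C^1$, and $|\Phi(x)|+|\Phi'(x)|\le C(1+x^2)$. Since $\frac12e^{-|x|}$ is the fundamental solution of $1-\partial^2$, every $C^2$ function $u$ with $|u|,|u'|,|u''|\le L$ can be written as
$$u(x)=\langle c_u,\Phi(x)\rangle,\qquad c_u=(1-\partial^2)\frac{u}{1+x^2},\qquad|c_u|\le CL.\tag{3}$$

**Definition 4.2.** Let $f(x)=\big(g_k(x)\Phi(x_k)\big)_{k\le K}$ and $F(\lambda,\theta)=\int f\,d\nu$. The *signal* is $\varphi(s)=E|F(O_s)|^2$.

The signal vanishes under independence. Write $\partial_k=\partial/\partial\theta_k$, and use a dot for $s\,d/ds$. A superscript $k,u$ means evaluation at the observation in which $\lambda_k$ is increased by $u$. Set
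$$\mathcal E_1=\sum_kE|\partial_kF|^2,\qquad\mathcal E_2=\sum_k\int E|F^{k,u}-F|^2\,\Pi(du),\qquad\mathcal E_3=E\sum_{j,k}A_{jk}\langle\partial_jF,\partial_kF\rangle.$$
Appendix F shows that
$$\dot\varphi=s\mathcal E_1+2s^2\mathcal E_2,\qquad\mathcal E_2=\sum_k\int_0^\infty\Pi\big((u,\infty)\big)\,E|\partial_kF^{k,u}|^2\,du.\tag{4}$$

### 4.2 Propagation in the bandwidth

The signal is very small at a low level, and its logarithm is almost convex in $\log s$.

**Lemma 4.1.** Let $s_0=K^{-8}$. If $K\ge C_m$ and (H$_m$) holds, then $\varphi(s_0)\le s_0^{3m}$.

**Lemma 4.2.** For $\delta>0$,
$$\varphi(s)^2\le\varphi(e^\delta s)\Big[\varphi(e^{-\delta}s)+\delta\int_{e^{-\delta}s}^s\big(2r^2\mathcal E_3(r)+4r\dot\varphi(r)\big)\frac{dr}r\Big].$$

The error $\mathcal E_3$ matters when $A$ has eigenvalues of order $1/s$. This happens even under independence, when a coordinate is observed in an exponential tail. To separate this effect, set
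$$z_k=\frac{\theta_k-\lambda_ka_k}{\sqrt{\lambda_k}},\qquad w_k=1+\frac{z_k^2}{1+\lambda_kz_k^2},\qquad\Delta=\operatorname{diag}(w_k^{-1/2}),\qquad R=\Delta A\Delta.$$
Let $n_s(\kappa)$ be the number of eigenvalues of $R$ larger than $\kappa$ at level $s$.

**Lemma 4.3.** $\;s^2\mathcal E_3\le\sqrt s\,\dot\varphi+Cs^{-55}\big(En_s(s^{-1/4})+Ks^{3m}\big)$.

The next lemma says that $R$ has large eigenvalues only where there is signal.

**Lemma 4.4.** There is a universal $\kappa_0\ge1$ such that $En_s(\kappa_0)\le2s^{-11}(\varphi+\dot\varphi)$.

The last lemma will show that eigenvalues above $s^{-1/4}$ are much rarer still.

**Lemma 4.5.** Let $\chi(\mu)=(\mu-\kappa_0)_+^{280}$ and $G(s)=E\operatorname{tr}\chi(R)$. There is a universal $C_1$ such that, for $s'<s$,
$$G(s)\le(s/s')^{C_1}G(s')+C_1\int_{s'}^s(s/r)^{C_1}En_r(\kappa_0)\,\frac{dr}r.$$

These lemmas are proved in Appendices G to K. Appendix L combines them, through a maximum principle, to prove Lemma 3.2. The resampling in Lemma 4.2 is an analogue of the up–down identities for high order random walks [17]; see also [9]. Lemma 4.5 uses Eldan's stochastic localisation [12], with a potential in the manner of Guan [15].

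## 5 Conclusion

For log-concave laws, a dependence of order $K$ always leaves a polynomially large trace in a bounded number of coordinates. The quadratic dependence with an exponential kernel detects this trace, at a cost of order $KN^2$ and with no parameter to tune. Its robustness to the dimension thus extends from the estimator to the power of the test.

The constants have not been optimised. The best exponent of $m$ in Theorem 3.2 lies between $1/9$ and $5$, and we have not determined it.

# Appendix

## A Proof of Lemma 2.1

Let $\mu_k$ be the mean embedding of $Y_k$ in the reproducing kernel space of the $k$-th factor of the kernel. Let $\mu$ be that of $Y$ in the tensor product. Then $\sqrt{2Q}=|\mu-\otimes_k\mu_k|$, and likewise for $\widehat Q$. All feature vectors have norm 1, so telescoping gives
$$\big|\sqrt{2\widehat Q}-\sqrt{2Q}\big|\le|\widehat\mu-\mu|+\sum_k|\widehat\mu_k-\mu_k|.$$
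Each of the $K+1$ terms has second moment at most $1/N$. ∎

## B Proof of Lemma 3.1

Fix $S$ with $|S|\le M$. Write $\xi=(\xi_S,\xi')$, $J=5M$, and $\gamma_j=1+j/K$ for $0\le j\le J$. The density of $\gamma_j\xi_k$ is at most $\gamma_j^3$ times that of $\xi_k$. By (1),
$$E|D(\xi_S,\gamma_j\xi')|^2\le2e^{3J}Q.$$

We have $E\|\xi'\|_1\le2/K$. The event $\|\xi'\|_1\le4/K$ thus has probability at least $1/2$, and it is independent of $\xi_S$. On this event, the derivative of order $J+1$ of $\gamma\mapsto D(\xi_S,\gamma\xi')$ is bounded by $C_mK^{-J-1}$, by Minkowski's inequality and the moment bounds for the $Y_k$.

Extrapolate from the nodes $\gamma_j$ to $\gamma=0$ by Lagrange's formula, whose coefficients are at most $C_mK^J$. This gives
$$\big(E|D(\xi_S,0)|^2\big)^{1/2}\le C_m\big(K^J\sqrt Q+K^{-J}\big)\le C_mK^{-J}.$$

The density of $\xi_k$ at $x$ is at least $cK^{-6}t^2e^{-tx^2}$. By Parseval's formula, the density of $X_S$ is therefore within $C_mK^{3M-J}$ in $L^2$ of the product of its marginals. Apply the Cauchy–Schwarz inequality on $[-K,K]^S$ and the exponential tails outside. The $L^1$ distance is at most $C_m(K^{7M/2-J}+e^{-cK})$, which is below $K^{-M}$ for large $K$. ∎

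## C Proof of Lemma 3.3

Adding noise increases the marginal entropies, so it suffices to bound $H(Y+\sqrt uZ)-H(Y)$. Whitening $Y$ turns the noise covariance into a matrix at most $2u\,\mathrm{Id}$. We may therefore assume that $\operatorname{cov}Y=\mathrm{Id}$ and $u\le2$.

Let $Y_u=Y+\sqrt uZ$ have density $e^{-W}$, and let $\mathcal J(u)=E|\nabla W(Y_u)|^2$. By (R2) we may write $Z=\sqrt n\,\bar Y+\rho$. Here $\bar Y$ is an average of $n$ independent copies of $Y$, the pair $(\bar Y,\rho)$ is independent of $Y$, and $E|\rho|^2\le CK/n$.

Jensen's inequality gives $EW(\bar Y)\le EW(Y)\le EW(Y_u)$. By convexity and integration by parts,
$$E\langle\nabla W(Y_u),\bar Y\rangle\le EW(\bar Y)-EW(Y_u)+E\langle\nabla W(Y_u),Y_u\rangle\le K.$$
Since $\sqrt u\,\nabla W(Y_u)=E[Z\mid Y_u]$,
$$\sqrt u\,\mathcal J(u)=E\langle\nabla W(Y_u),Z\rangle\le\sqrt n\,K+\sqrt{CK\mathcal J(u)/n}.$$
Hence $u\mathcal J(u)\le2K\sqrt{un}+CK/n$. Taking $n=\lceil u^{-1/3}\rceil$ gives $\mathcal J(u)\le CKu^{-2/3}$. De Bruijn's identity $H(Y_u)-H(Y)=\frac12\int_0^u\mathcal J$ concludes the proof. ∎

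## D Proof of Theorems 3.1 and 3.2

We may standardise $Y$. Suppose that $K\ge C_m$ and (H$_m$) holds. For $j\ne k$, the Cauchy–Schwarz inequality gives
$$|\operatorname{cov}(Y_j,Y_k)|=|\operatorname{cov}(X_j,X_k)|\le CK^{-M/2},$$
so $\operatorname{cov}Y\succeq\frac12\mathrm{Id}$. Lemmas 3.2 and 3.3 then give $I(Y)\le C_2Km^{-1/9}$ with $C_2$ universal.

For Theorem 3.1, take the least $m>m_0$ with $C_2m^{-1/9}<\varepsilon$. If $I(Y)\ge\varepsilon K$, then (H$_m$) fails, and Lemma 3.1 gives $Q(Y)>K^{-2000m}$.

For Theorem 3.2, concatenating independent copies of $Y$ preserves both the hypothesis and $I(Y)/K$. So $K$ may be taken arbitrarily large. If $m'=\lfloor m/100\rfloor>m_0$, then (H$_{m'}$) holds and the bound follows. Otherwise $m$ is bounded. We then use $\operatorname{cov}Y=\mathrm{Id}$, Lemma 3.3 with $u=1$, and $I(Y+Z)\le\frac K2\log2$. ∎

## E Proof of Lemma 3.4

Let $n=m+1$, $u(y)=\prod_{k\le n}\tanh(ny_k)$ and $\pi_k=1-\tanh^2(ny_k)$. The diagonal entries of $\nabla^2u$ are at most $2n^2$ in absolute value. The squares of the other entries sum to at most
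$$n^4\sum_{j\ne k}\pi_j\pi_k\prod_{l\ne j,k}(1-\pi_l)\le2n^4.$$
Hence $\|\nabla^2u\|\le4n^2$. With $\delta=1/(8n^2)$, the standard Gaussian density multiplied by $1+\delta u$ is a log-concave density. Since $u$ is odd in each variable, all its proper marginals are standard Gaussian.

We have $E|u(Z)|\ge(1-1/n)^n\ge1/4$, so Pinsker's inequality gives mutual information at least $cn^{-4}$. Let $Y$ consist of $K/n$ independent blocks with this law. Then $I(Y)\ge cKm^{-5}$.

Finally, $|Ee^{ixZ}\tanh(nZ)|\le|x|$. Telescoping over the blocks $\mathcal B$ gives $|D(\xi)|\le\sum_{\mathcal B}\prod_{k\in\mathcal B}|\xi_k|$. As $E\xi_k^2=K^{-4}$, we get $Q\le K^{2-4n}\le K^{-4m}$. ∎

## F Preliminary computations

**Conditional means.** The law $\nu$ is $s$-strongly log-concave, and its mode has norm at most $|\theta-\nabla V(0)|/s$. So $F$ and its derivatives grow at most polynomially in $(\lambda,\theta)$ on $\{\lambda_k\ge s\text{ for all }k\}$. All the random variables involved have moments of every order. This justifies the uses below of the formulas of Itô and Dynkin.

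Direct differentiation gives
$$\partial_kF=\operatorname{cov}_\nu(f,x_k),\qquad\partial_{\lambda_k}F+\tfrac12\partial_k^2F+a_k\partial_kF=0.\tag{5}$$
For deterministic $\lambda$, the variable $F$ is a martingale in $\lambda_k$, and $\partial_{\lambda_k}E|F|^2=E|\partial_kF|^2$. Therefore
$$E|F^{k,u}|^2-E|F|^2=E|F^{k,u}-F|^2=\int_0^uE|\partial_kF^{k,r}|^2dr.$$
Applying the generator of $s\mapsto\lambda$ gives (4).

**One-dimensional facts.** Let $\rho=e^{-W}$ be a smooth positive log-concave density on $\mathbb R$, with mean $\bar a$ and variance $v$. The following are standard [7, 20].

- For $x\ge\bar a$ we have $\int_x^\infty\rho\le C\sqrt v\,\rho(x)$, and symmetrically for $x\le\bar a$.
- We have $|W'|\le C/\sqrt v$ on $|x-\bar a|\le c\sqrt v$, and $|W'|\ge c/\sqrt v$ on $|x-\bar a|\ge C\sqrt v$. This follows by convexity from the usual upper and lower bounds on $\rho$.

Let $\tau(x)=\rho(x)^{-1}\int_x^\infty(y-\bar a)\rho(y)dy$ be the Stein kernel. If $0<\ell\le W''\le L$, then
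$$0\le\tau\le\frac1\ell,\qquad\tau\le C\sqrt v\,(\sqrt v+|x-\bar a|),\qquad|\tau'|\le C\frac L\ell\sqrt v,\qquad|\tau''|\le\frac{2L}\ell.\tag{6}$$

For the first bound, $W'/\ell-(x-\bar a)$ is nondecreasing with mean zero, so its integral against $\rho$ over $(x,\infty)$ is nonnegative. The second follows from an integration by parts and the first fact above.

For the last two, note that $(\tau'\rho)'=(\tau W''-1)\rho$ and $|\tau W''-1|\le L/\ell$. So $|\tau'|\rho$ is at most $L/\ell$ times the smaller of the two tails at $x$. That tail is at most $C\sqrt v\,\rho$, and by convexity it is at most $\rho/|W'|$. It remains to use $\tau''=\tau'W'+\tau W''-1$.

## G Proof of Lemma 4.1

Let $s=s_0$. By Markov's inequality, $\lambda_k\le2s$ with probability at least $1-s$. In that case the laws $\mathcal N(\lambda_kx,\lambda_k)$, for $|x|\le K$, have a common part of mass at least $1-2K\sqrt s$. So the laws of $(\lambda_k,\theta_k)$ given $X_k=x$, for $|x|\le K$, have a common part of mass at least $1-K^{-2}$.

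Clip the coordinates of $X$ to $[-K,K]$. Under both $p$ and $q$, this changes $X$ with probability at most $CKe^{-cK}$. The observation of the clipped vector can be generated from $X_S$ alone, where $S$ is independent of $X$ and contains each index independently with probability $K^{-2}$. We have $|S|\ge M$ with probability at most $K^{-M}$. By (H$_m$), the laws of $(X_k,O_s)$ under $p$ and under $q$ are within $3K^{-M}$ in total variation.

Set
$$\Xi_k=\Phi'(X_k)+\Phi(X_k)\big(\theta_k-\lambda_kX_k-U_k'(X_k)\big).$$
By integration by parts, $E[\Xi_k\mid O_s]$ equals $-F_k$ under $p$ and $0$ under $q$. By (2), $E|\Xi_k|^2\le C/t$ under both. Pair $\Xi_k$ with the unit vector in the direction of $-F_k$, and compare the two expectations by the Cauchy–Schwarz inequality. This gives $E|F_k|\le Ct^{-1/2}K^{-M/2}$.

Also $E|F_k|^3\le E|f_k(X)|^3\le Ct^{-3/2}$. Hence
$$E|F_k|^2\le\big(E|F_k|\,E|F_k|^3\big)^{1/2}\le Ct^{-1}K^{-25m}.$$
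Summing over $k$ gives $\varphi(s_0)\le K^{-24m}$ for large $K$. ∎

## H Proof of Lemma 4.2

Let $\gamma=e^{-\delta}$. Realise $O_{s/\gamma}$ as the total of a detailed observation $\mathcal O$ with two parts:

- the Gaussian part $\theta^0=(s/\gamma)X+\sqrt{s/\gamma}\,Z$;
- for each $k$, a Poisson family of pairs $(u,uX_k+\sqrt uZ)$ with independent noises, where $u$ has intensity $(s/\gamma)^2\Pi$.

Then $E[f(X)\mid\mathcal O]=F(O_{s/\gamma})$.

To *thin* $\mathcal O$, replace $\theta^0$ by $\gamma\theta^0+\sqrt{s(1-\gamma)}\,Z'$, with fresh noise $Z'$, and keep each pair with probability $\gamma^2$. The total is an observation at level $s$.

Let $O'$ and $O''$ come from two independent thinnings. Given $X$, their Gaussian parts have cross-covariance $\gamma s\,\mathrm{Id}$. Their common pairs have intensity $(\gamma s)^2\Pi$, and their other pairs form independent Poisson families. Thus, given $X$, the couple $(O',O'')$ has the law of two independent continuations of $O_{\gamma s}$ to level $s$.

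Let $\Omega=E[F(O_s)-F(O_{\gamma s})\mid X,O_{\gamma s}]$. By the martingale property, $E[\Omega\mid O_{\gamma s}]=0$. Consequently
$$E\big|E[F(O')\mid\mathcal O]\big|^2=E\langle F(O'),F(O'')\rangle=\varphi(\gamma s)+E|\Omega|^2.$$
On the other hand,
$$\varphi(s)=E\langle f(X),F(O')\rangle=E\big\langle F(O_{s/\gamma}),E[F(O')\mid\mathcal O]\big\rangle.$$
The Cauchy–Schwarz inequality gives $\varphi(s)^2\le\varphi(s/\gamma)\,[\varphi(\gamma s)+E|\Omega|^2]$.

Dynkin's formula, conditionally on $X$, and (5) give $\Omega=\int_{\gamma s}^sE[\mathcal A_r\mid X,O_{\gamma s}]\,dr/r$. Here, with all functions evaluated at $O_r$,
$$\mathcal A_r=r\sum_k(X_k-a_k)\partial_kF+2r^2\sum_k\Psi_k(X_k),$$
$$\Psi_k(x)=\int E_Z\big[F(\lambda+u\mathbf e_k,\theta+(ux+\sqrt uZ)\mathbf e_k)-F(\lambda,\theta)\big]\Pi(du).$$

The first term of $\mathcal A_r$ has second moment $r^2\mathcal E_3$. Each $\Psi_k$ has mean zero under $\nu$. By Gaussian integration by parts, differentiating in $x$ amounts to multiplying the bracket by $\sqrt uZ$. Since $\int u\,\Pi(du)=1$, the Cauchy–Schwarz inequality gives $\sum_kE|\Psi_k'(X_k)|^2\le\mathcal E_2$. By the Poincaré inequality for $\nu$, the second term of $\mathcal A_r$ has second moment at most $4r^3\mathcal E_2\le2r\dot\varphi$.

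Finally, $E|\Omega|^2\le\delta\int_{\gamma s}^sE|\mathcal A_r|^2dr/r$. ∎

## I Proof of Lemma 4.3

Set $\kappa=s^{-1/4}$.

**Coordinates in the tails.** Condition on $\lambda$, suppose that $\lambda_k\le1$, and fix $u\in[1,2]$. Let $\eta=\theta_k/\lambda_k$, and let $\eta'$ be the same ratio after $\lambda_k$ is increased by $u$. Then
$$\eta=\eta'+\sqrt vZ,\qquad v=\lambda_k^{-1}-(\lambda_k+u)^{-1}\ge\frac1{2\lambda_k},$$
where $Z$ is independent of $X$ and of the finer observation.

By Prékopa's theorem, the law of $\eta'$ given $O_s$ is $1/v$-strongly log-concave. Its Stein kernel $\tau$ is therefore at most $v$. Differentiating $F=E[F^{k,u}\mid O_s]$ in $\eta$ gives
$$\frac{\partial F}{\partial\eta}=\frac1v\operatorname{cov}(F^{k,u},\eta'\mid O_s)=\frac1vE\Big[\tau(\eta')\frac{\partial F^{k,u}}{\partial\eta'}\Bigm|O_s\Big].$$
Hence $\lambda_k|\partial_kF|\le3E\big[|\partial_kF^{k,u}|\bigm|O_s\big]$.

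Given $O_s$, the variable $Z$ is 1-strongly log-concave with mean $\mu=\sqrt{v\lambda_k}\,z_k$. Gaussian concentration gives
$$E[e^{-Z^2/4}\mid O_s]\le e^{-\mu^2/16}+2e^{-\mu^2/8}\le3e^{-z_k^2/32}.$$
By the conditional Cauchy–Schwarz inequality, and then the independence of $Z$,
$$E\big[e^{z_k^2/32}\lambda_k^2|\partial_kF|^2\big]\le27E\big[e^{Z^2/4}|\partial_kF^{k,u}|^2\big]=27\sqrt2\,E|\partial_kF^{k,u}|^2.$$
Average over $u\in[1,2]$ and over $\lambda$, and use (4):
$$\sum_kE\big[1_{\{\lambda_k\le1\}}e^{z_k^2/32}|\partial_kF|^2\big]\le Cs^{-2}\mathcal E_2.$$

We always have $w_k\le2/s$. Moreover $w_k>\kappa$ implies $\lambda_k\le1$ and $z_k^2>\kappa-1$. Since $s$ is small,
$$\sum_kE\big[w_k|\partial_kF|^2\big]\le\kappa\mathcal E_1+Cs^{-3}e^{-\kappa/32}\mathcal E_2\le\kappa\dot\varphi/s.\tag{7}$$

**Large eigenvalues.** Let $\Gamma=(\langle\partial_iF,\partial_jF\rangle)_{i,j}$. Let $\mathsf P$ be the spectral projection of $R$ above $\kappa$, so that $R\preceq\kappa\,\mathrm{Id}+s^{-1}\mathsf P$. By (7),
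$$\mathcal E_3=E\operatorname{tr}(R\Delta^{-1}\Gamma\Delta^{-1})\le\kappa^2\dot\varphi/s+s^{-1}E\operatorname{tr}(\mathsf P\Delta^{-1}\Gamma\Delta^{-1}).\tag{8}$$

Set $L_k=\int(1+x_k^2)^2(t^{-2}+g_k^2)\,d\nu$. For $\mathbf c\in L^2(\mathbb R)^K$, the Poincaré inequality and $\|\nabla g\|\le1/t$ give
$$\operatorname{var}_\nu\langle\mathbf c,f\rangle\le Cs^{-1}\sum_kL_k|\mathbf c_k|^2.$$
Split $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ comes from the components $F_k$ with $L_k\le s^{-53}$. By (5) and $\|A\|\le1/s$,
$$\|\Gamma'\|\le Cs^{-55},\qquad\operatorname{tr}\Gamma''\le Cs^{-1}\sum_kL_k1_{\{L_k>s^{-53}\}}.$$

By (2) and Jensen's inequality, $\|L_k\|_{3m}\le Cm^5t^{-2}\le s^{-52}$. Hence $EL_k1_{\{L_k>s^{-53}\}}\le s^{3m-53}$. As $\|\Delta^{-2}\|\le2/s$, the last term of (8) is at most $Cs^{-57}\big(En_s(\kappa)+Ks^{3m}\big)$. Multiplying by $s^2$ gives the lemma. ∎

## J Proof of Lemma 4.4

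Let $\bar\nu_k=e^{-W_k}\propto q_k(x)e^{\theta_kx-\lambda_kx^2/2}$, with mean $\bar a_k$, variance $v_k\le1/\lambda_k$ and Stein kernel $\tau_k$. This would be the conditional law of $X_k$ under independence. Put $\bar z_k=(\theta_k-\lambda_k\bar a_k)/\sqrt{\lambda_k}$. We first show that
$$v_k\le C(1+\bar z_k^2).\tag{9}$$

We have
$$U_k'(x)=W_k'(x)+(\theta_k-\lambda_k\bar a_k)-\lambda_k(x-\bar a_k).$$
On the interval $|x-\bar a_k|\le c\sqrt{v_k}$, the first and last terms on the right are at most $C/\sqrt{v_k}$ in absolute value. If $v_k$ exceeds a universal constant, this interval contains a point where $|U_k'|\ge c$, by Appendix F applied to $q_k$. Then $|\theta_k-\lambda_k\bar a_k|\ge c/2$, so $\bar z_k^2\ge c^2v_k/4$. This proves (9).

Since $\nu\propto(p/q)\prod_k\bar\nu_k$, the derivative of $\tau_k\nu$ in $x_k$ is $[\tau_kg_k-(x_k-\bar a_k)]\nu$. Integrate this against $1$ and against $x_j-a_j$. Using (3) and (5), we obtain
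$$\beta_k:=a_k-\bar a_k=\langle c_{\tau_k},F_k\rangle,\qquad A=\operatorname{diag}(d)+\mathsf B,$$
where $d_k=\int\tau_k\,d\nu$ and $\mathsf B_{kj}=\langle c_{\tau_k},\partial_jF_k\rangle$. In particular $\mathsf B$ is symmetric.

Apply (6) with $\ell=\lambda_k$ and $L=\lambda_k+1/t$. It gives $|c_{\tau_k}|\le s^{-5}$, and hence
$$|\beta|^2+\|\mathsf B\|_{HS}^2\le s^{-10}\Big(|F|^2+\sum_j|\partial_jF|^2\Big).\tag{10}$$

The second bound in (6) gives $d_k\le\frac12A_{kk}+C(v_k+\beta_k^2)$. Since $A_{kk}=d_k+\mathsf B_{kk}$,
$$d_k\le|\mathsf B_{kk}|+C(v_k+\beta_k^2).$$

Suppose that $|\beta_k|\le1$ and $|\mathsf B_{kk}|\le1$. If $\lambda_k\ge1$, then $v_k\le1$. Otherwise $|\bar z_k-z_k|\le1$, and (9) gives $v_k\le C\min(1+z_k^2,1/\lambda_k)\le Cw_k$. In both cases $d_k\le(\kappa_0-1)w_k$ for a universal $\kappa_0$.

Now $R=\operatorname{diag}(d_k/w_k)+\Delta\mathsf B\Delta$. The first matrix has at most $|\beta|^2+\|\mathsf B\|_{HS}^2$ eigenvalues above $\kappa_0-1$. The second has at most $\|\mathsf B\|_{HS}^2$ eigenvalues above 1. Weyl's inequality and (10) give $En_s(\kappa_0)\le2s^{-10}(\varphi+\mathcal E_1)$, and (4) concludes the proof. ∎

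## K Proof of Lemma 4.5

The statement involves only the law of $O_s$ at each fixed level, so we may change the coupling between levels. Replace $\zeta_k(\omega)$ by its quantile at a uniform variable. These uniform variables are independent, one for each $k$, and we condition on them.

The quantile is nondecreasing in $\omega$. The density of $\zeta_k(\omega)/\omega^2$ is proportional to $u^{-3/2}\exp(-1/(2u)-\omega^2u/2)$, so this ratio decreases stochastically with $\omega$. Thus $\lambda_k(s)$ is now deterministic and locally Lipschitz, with $\rho_k=\dot\lambda_k/\lambda_k\in[0,4]$.

In the time $\ell=\log s$, the filtering equations are
$$d\theta_k=\dot\lambda_ka_k\,d\ell+\dot\lambda_k^{1/2}d\mathsf W_k,\qquad da=\sum_k\dot\lambda_k^{1/2}A\mathbf e_k\,d\mathsf W_k,$$
$$dA=\sum_k\dot\lambda_k^{1/2}\partial_kA\,d\mathsf W_k-A\operatorname{diag}(\dot\lambda)A\,d\ell,$$
where $\mathsf W$ is a standard Brownian motion.

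**The noise of $A$.** Under $\nu$, the vector $y=A^{-1/2}(x-a)$ is centred with identity covariance. We have $\dot\lambda_k^{1/2}\partial_kA=A^{1/2}T_kA^{1/2}$, where
$$T_k=\int yy^T\langle y,b_k\rangle\,d\nu,\qquad b_k=\dot\lambda_k^{1/2}A^{1/2}\mathbf e_k,\qquad\sum_kb_kb_k^T\preceq4\,\mathrm{Id}.$$
For a unit vector $e$, let $\mathsf M=\int\langle e,y\rangle yy^Td\nu$. By (R1),
$$\|\mathsf M\|_{HS}^2=\operatorname{cov}_\nu\big(\langle e,y\rangle,\langle\mathsf My,y\rangle\big)\le C\|\mathsf M\|_{HS}.$$
Since $T_ke=\mathsf Mb_k$, it follows that $\sum_kT_k^2\preceq C\,\mathrm{Id}$. By polar decomposition, $\Delta A^{1/2}=R^{1/2}\mathsf U$ with $\mathsf U$ orthogonal. We replace $T_k$ by $\mathsf UT_k\mathsf U^T$, which preserves the bound.

**The noise of $\Delta$.** The filtering equations give
$$dz_j=\sum_k\big(\delta_{jk}-\sqrt{\lambda_j\lambda_k}A_{jk}\big)\sqrt{\rho_k}\,d\mathsf W_k-\tfrac12\rho_jz_j\,d\ell.$$
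The quadratic variation has rate at most 4. As a function of $(z,\lambda)$, the quantity $\log w$ has bounded derivatives $\partial_z$, $\partial_z^2$, $z\partial_z$ and $\lambda\partial_\lambda$. Therefore
$$d\Delta=\Big(\sum_kS_k\,d\mathsf W_k+S_0\,d\ell\Big)\Delta,$$
with diagonal matrices satisfying $\|S_0\|\le C$ and $\sum_{k\ge1}S_k^2\preceq C\,\mathrm{Id}$.

**The potential.** Put $\widetilde T_k=R^{1/2}T_kR^{1/2}$. The coefficient of $d\mathsf W_k$ in $dR$ is $\widetilde T_k+S_kR+RS_k$. The drift of $R$ is at most
$$S_0R+RS_0+\sum_{k\ge1}\big(S_kRS_k+S_k\widetilde T_k+\widetilde T_kS_k\big).$$

Work in an eigenbasis of $R$, with eigenvalues $\mu_i$. The second derivative of $\operatorname{tr}\chi(R)$ in a direction $\mathsf H$ is
$$\sum_{i,j}\frac{\chi'(\mu_i)-\chi'(\mu_j)}{\mu_i-\mu_j}\mathsf H_{ij}^2\le\sum_{i,j}\chi''(\mu_i\vee\mu_j)\mathsf H_{ij}^2.$$
Let $\widetilde\chi(\mu)=\mu\chi'(\mu)+\mu^2\chi''(\mu)$, which is nondecreasing. By Itô's formula, the drift of $\operatorname{tr}\chi(R)$ is at most
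$$C\operatorname{tr}\widetilde\chi(R)+C\sum_{i,j}\widetilde\chi(\mu_i\vee\mu_j)\sum_{k\ge1}\big((T_k)_{ij}^2+(S_k)_{ij}^2\big)\le C\operatorname{tr}\widetilde\chi(R).$$
The last step uses $\widetilde\chi(\mu_i\vee\mu_j)\le\widetilde\chi(\mu_i)+\widetilde\chi(\mu_j)$ and the bounds on $\sum T_k^2$ and $\sum S_k^2$.

Finally, $\widetilde\chi\le C(\chi+1_{(\kappa_0,\infty)})$. The stochastic integral is a martingale, since $R$ is bounded on $[s',s]$. Hence $\dot G\le C_1(G+En_s(\kappa_0))$ almost everywhere, and Gronwall's lemma applies. ∎

## L Proof of Lemma 3.2

**A barrier.** Let $b(s)=s^m\exp(-4ms^{1/4})$. For $r\le s\le s_1$,
$$s^{2m}\le b(s)\le1,\qquad\dot b/b=m(1-s^{1/4}),\qquad b(r)\le(r/s)^{m/2}b(s).$$
Let $\Theta$ be the maximum of $\varphi/b$ on $[s_0,s_1]$. We claim that
$$\Theta\le\max\big(K,\varphi(s_1)/b(s_1)\big).\tag{11}$$
Suppose not. Then $\Theta>K$, and by Lemma 4.1 the maximum is attained in the interior.

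**The error is small compared with $\Theta b$.** Since $\varphi$ is nondecreasing, Lemma 4.1 provides $s'\in[s_0/e,s_0]$ with $\varphi(s')+\dot\varphi(s')\le2s_0^{3m}$. It also shows that $\varphi\le\Theta b$ on all of $[s',s_1]$. By Lemma 4.4 and $\|R\|\le1/s'$,
$$G(s')\le4(s')^{-291}s_0^{3m}\le b(s').$$

Insert Lemma 4.4 into Lemma 4.5 and integrate the term $\dot\varphi$ by parts. Since $m/2\ge C_1+12$, we obtain for $s\in[s_0,s_1]$
$$G(s)\le b(s)+Cs^{-11}\varphi(s)+C\int_{s'}^s(s/r)^{C_1}r^{-11}\varphi(r)\frac{dr}r\le C\Theta s^{-11}b(s).$$
Consequently $En_s(s^{-1/4})\le Cs^{70}G(s)\le C\Theta s^{59}b(s)$. Lemma 4.3 and $\Theta>K$ now give
$$2s^2\mathcal E_3+4s\dot\varphi\le3\sqrt s\,\dot\varphi+2\Theta s\,b(s)\qquad\text{on }[s_0,s_1].$$

**The maximum principle.** Let $s$ be an interior maximiser. For small $\delta$, Lemma 4.2 gives
$$\varphi(s)^2\le\varphi(e^\delta s)\Big[\varphi(e^{-\delta}s)+3\delta\sqrt s\,\big(\varphi(s)-\varphi(e^{-\delta}s)\big)+2\delta^2\Theta s\,b(s)\Big].$$
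The right side is nondecreasing in $\varphi(e^{\pm\delta}s)$, and $\varphi(s)=\Theta b(s)$. The inequality therefore remains true with $\Theta b$ in place of $\varphi$.

Divide by $\Theta^2b(e^\delta s)b(e^{-\delta}s)$ and compare the terms of order $\delta^2$. The second derivative of $\log b$ in $\log s$ is $-\frac m4s^{1/4}$, so
$$\tfrac m4s^{1/4}\le3m\sqrt s+2s.$$
This is false for small $s$, which proves (11).

By (2), $\varphi(s_1)\le E|f(X)|^2\le CK/t$. Thus (11) yields
$$\varphi(s_1/e)\le CKt^{-1}e^{-m/2}.\tag{12}$$

**Return to the mutual information.** Let $T=e/s_1$ and $\mathcal J=E|g(X)|^2$. Applying (3) to the constant function 1 gives $E|E[g(X)\mid O_s]|^2\le C\varphi(s)$. The observation $X+\sqrt TZ$ can be generated from $O_{1/T}$ by adding noise.

Apply (R3) to the nonzero coordinates of $g$. Sum the results using Jensen's inequality and $\sum_kE|\nabla g_k(X)|^2\le K/t^2$. With (12), we obtain
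$$\mathcal J\exp\Big(-\frac{TK}{t^2\mathcal J}\Big)\le CKt^{-1}e^{-m/2}.$$
Here $T/t^2=e\,m^{7/9}$. If $\mathcal J\ge12Km^{-2/9}$, the left side is at least $12Km^{-2/9}e^{-m/4}$, which is impossible for large $m$. Hence $\mathcal J\le12Km^{-2/9}$.

The independent coupling gives $W_2(p,q)^2\le4K$. By (R4),
$$I(X)\le2\sqrt{K\mathcal J}\le7Km^{-1/9}.\qquad∎$$
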